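\documentclass[12pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[round]{natbib}

\newtheorem{prop}{Proposition}[section]
\newtheorem{lemma}[prop]{Lemma}
\newtheorem{definition}[prop]{Definition}
\newtheorem{theorem}[prop]{Theorem}
\newtheorem{assumption}{Assumption}
\numberwithin{equation}{section}
\allowdisplaybreaks

\newcommand{\E}{\mathbb{E}}
\newcommand{\real}{\mathbb{R}}
\newcommand{\fl}[1]{{\lfloor #1\rfloor}}
\newcommand{\Reg}{\operatorname{Reg}}
\newcommand{\Gap}{\operatorname{Gap}}
\newcommand{\Lip}{\operatorname{Lip}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\bx}{\mathbf{x}}

\title{Sharp convergence rates for the $n$-person approximation of open-loop equilibria in time-inconsistent stochastic control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the approximation of open-loop equilibria by $n$-person games in mean-field time-inconsistent control problems with bounded coefficients, compact action set and uncontrolled volatility, in any dimension and on any finite horizon. Assume that the control acts in the range of the noise, that the data and their derivatives are Lipschitz, and that the Hamiltonian grows quadratically away from its minimizer. We show that the game has a unique solution for large $n$, and that these solutions converge in $L^2$ to the unique equilibrium at the optimal rate $n^{-1/2}$. Under further smoothness of the data and of the minimizer, we compute the leading term of the error on controls and obtain the optimal rate $n^{-1}$ for states and costs. Quadratic growth cannot be replaced by growth of any order $q>2$: in a scalar example the game has no solution for any $n\geq 2$, contrary to a statement of Nguwi and Privault. For uniformly elliptic and uniformly continuous volatility, we recover their conclusion for approximate Markov solutions without any growth condition.
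\end{abstract}

\section{Introduction}
A control problem is time-inconsistent when a plan that is optimal at one date ceases to be so later on. This may happen when the cost depends on the date or state from which it is evaluated, or depends nonlinearly on a conditional expectation. The decision maker is then viewed as a family of players, one for each date, and optimality is replaced by equilibrium.

\medskip

Two notions of equilibrium are in use. In a closed-loop equilibrium, the later players keep their feedback rules after a deviation, see \citet{yong} and \citet{bkm}. Recent work on this notion includes the existence theorems of \citet{wyzz} and \citet{wz}. For games with piecewise constant controls, \citet{desmettre} obtains first order convergence to a smooth closed-loop equilibrium whose existence is assumed, under uniform ellipticity.

In an open-loop equilibrium, which is our subject, the later players keep their control processes. Such equilibria were studied in linear-quadratic models by \citet{hjz12,hjz17}, and characterized by a maximum principle in \citet{dh}. \citet{hamaguchi} solved the resulting flow of forward-backward equations on short horizons, and estimated the error made by discretizing this flow.

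\medskip

\citet{np} proposed to construct open-loop equilibria on an arbitrary horizon from games in which $n$ players control $n$ consecutive intervals. For a scalar nondegenerate diffusion, their Theorem~2.4 (we use the numbering of the arXiv version) states that each game has a relaxed solution, and that weak limit points of solutions are equilibria. It provides neither convergence of the whole sequence nor a rate, and uniqueness is addressed only in a remark on short horizons.

\medskip

We take up these questions for the $\real^d$-valued state equation
\begin{equation}\label{sde}
dX^\mu_t=b(t,X^\mu_t,\mu_t)dt+\sigma(t,X^\mu_t)dW_t,\qquad X^\mu_0=x_0,
\end{equation}
and the cost functional
\begin{equation}\label{cost}
J(t,\mu)=\E_t\Big[g(X^\mu_T,Z^\mu_{t,T})+\int_t^Th(s,X^\mu_s,Z^\mu_{t,s},\mu_s)ds\Big],
\quad Z^\mu_{t,s}=\big(t,X^\mu_t,\E_t[\Phi(X^\mu_s)]\big),
\end{equation}
where $\mu$ is a relaxed control and $\E_t$ is the conditional expectation at time $t$. As $\Phi$ may be vector-valued, this includes the costs of \citet{np}. The coefficients are bounded and the action set is compact, while $d$ and $T$ are arbitrary. Our results are the following.
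\begin{enumerate}[i)]
\item Assume that the control acts in the range of $\sigma$, which may be degenerate, that the data and their derivatives are Lipschitz, and that the Hamiltonian grows quadratically in the action away from its minimizer. Then the equilibrium, and the solution of the game for large $n$, exist, are unique among all relaxed controls, and are strict. The whole sequence converges in $L^2$ at the rate $n^{-1/2}$, and the error bound extends to approximate solutions, see Theorem~\ref{main}. No convexity in the state, monotonicity or smallness is required.
\item If the data and the minimizer have one more Lipschitz derivative, states and costs converge at the rate $n^{-1}$, and we find the exact leading term of the error on controls, see Theorem~\ref{second}. The rates in i) and ii) are optimal under their respective assumptions, see Proposition~\ref{sharp}.
\item The growth exponent $2$ cannot be increased. For each $q>2$ there is a scalar problem with growth of order $q$, satisfying all the hypotheses of \citet{np}, whose game has no solution for any $n\geq2$, see Theorem~\ref{counter}. The first assertion of their Theorem~2.4 therefore fails without an additional hypothesis.
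\item For uniformly elliptic and uniformly continuous $\sigma$, with no growth condition, both assertions of that theorem hold in any dimension once solutions are replaced by approximate Markov solutions, see Theorem~\ref{general}.
\end{enumerate}

The proof of i) rests on a change of measure, after which the Lipschitz constant of a feedback enters the estimates on the adjoint process linearly instead of exponentially. This removes the restriction on the horizon. The use of Girsanov's theorem in control goes back to \citet{benes}, and it underlies the closed-loop theory of \citet{hp}. Proving uniqueness by evaluating one feedback along another solution is the decoupling idea of \citet{mpy}, and an iteration on feedbacks is used for regularized closed-loop equilibria by \citet{hyz}. The proof of ii) borrows the telescoping argument of \citet{tt}. For iv) we use the topology of \citet{borkar} on Markov controls, as \citet{wz} do in the closed-loop case.

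\medskip

After the preliminaries, Section~\ref{s21} relates the games to the Hamiltonian. The main theorem is proved in Section~\ref{s22} and refined in Section~\ref{s23}. Section~\ref{s3} contains the examples and the result on approximate solutions. Two technical lemmas are deferred to the appendix.

\subsection*{Preliminaries}
Let $W$ be a $d'$-dimensional Brownian motion with augmented filtration $(\mathcal F_t)_{t\in[0,T]}$, and $\E_t=\E[\,\cdot\mid\mathcal F_t]$. We use jointly measurable versions of conditional expectations depending on parameters. The action set $U$ is a compact subset of a Euclidean space. The set $\mathcal R$ of relaxed controls consists of the progressively measurable processes with values in the set $\mathcal P(U)$ of probability measures on $U$, identified $dt\otimes d\mathbb P$-a.e. Points of $U$ are identified with Dirac masses, and $U$-valued controls are called strict. For $\mu,\nu\in\mathcal P(U)$ we write $\varphi(\mu)=\int_U\varphi\,d\mu$ when $\varphi$ is a coefficient or a test function. We denote the quadratic Wasserstein distance by $|\mu-\nu|$, so that $|\mu-a|^2=\int_U|u-a|^2\mu(du)$ for $a\in U$.

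The control $\nu\otimes_{t,\varepsilon}\mu$ equals $\nu$ on $[t,t+\varepsilon)$ and $\mu$ elsewhere. Given $n\geq1$ we set $\Delta=T/n$, $t_k=k\Delta$, and $\fl t=t_k$ for $t\in[t_k,t_{k+1})$. For $n=\infty$ we set $\Delta=0$ and $\fl t=t$.

\begin{definition}\label{def}
A control $\mu\in\mathcal R$ is an equilibrium if, for every $\nu\in\mathcal R$, a.e.\ $t$ and every sequence $\varepsilon_i\downarrow0$,
\[
\liminf_{i\to\infty}\frac{J(t,\nu\otimes_{t,\varepsilon_i}\mu)-J(t,\mu)}{\varepsilon_i}\geq0\quad a.s.
\]
It is a solution of the $n$-person game if
\begin{equation}\label{game}
J(t_k,\mu)\leq J(t_k,\nu\otimes_{t_k,\Delta}\mu)\quad a.s.,\qquad \nu\in\mathcal R,\quad k=0,\dots,n-1 .
\end{equation}
Its total regret in this game is
$\Reg_n(\mu)=\sum_{k=0}^{n-1}\sup_{\nu\in\mathcal R}\E[J(t_k,\mu)-J(t_k,\nu\otimes_{t_k,\Delta}\mu)]$.
\end{definition}
\noindent
The lower limit will turn out to be a limit, so the first two notions are those of Definition~1.3 and Equation~(2.1) in \citet{np}.

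We let $h(T,x,z,u)=g(x,z)$, so that conditions on $h$ include $g$, and we denote by $\rho$ the Lebesgue measure plus a unit mass at $T$. The last block of the variable $z$, which receives $\E_t[\Phi(X_s)]$, is called $y$, and $\sigma^j$ is the $j$-th column of $\sigma$. The following assumption is in force throughout.

\begin{assumption}\label{A1}
The functions $b,\sigma,h,\Phi$ are bounded, Borel, continuous in $u$ and differentiable in $(x,z)$. Their derivatives are bounded and uniformly continuous in $(x,z,u)$, uniformly in time.
\end{assumption}

Fix $\mu\in\mathcal R$, which we omit from the notation when possible. Let $\Gamma_{t,s}$ solve
\[
d\Gamma_{t,s}=\partial_xb(s,X_s,\mu_s)\Gamma_{t,s}ds+\sum_j\partial_x\sigma^j(s,X_s)\Gamma_{t,s}dW^j_s,\qquad\Gamma_{t,t}=I,
\]
and let $F(s,x,z,w,u)=\partial_xh(s,x,z,u)+\Phi'(x)^\top w$. The adjoint process of the player of date $r$ is defined for $t\geq r$ by
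\begin{equation}\label{adj}
\begin{aligned}
p_{r,t}&=\int_{[t,T]}\E_t\big[\Gamma_{t,s}^\top F(s,X_s,Z_{r,s},N_{r,s},\mu_s)\big]\rho(ds),\\
N_{r,s}&=\E_r[\partial_yh(s,X_s,Z_{r,s},\mu_s)].
\end{aligned}
\end{equation}
Up to its sign, this is the solution of the usual first order adjoint equation. It\^o's formula for $|\Gamma_{t,s}v|^2$, $v\in\real^d$, shows that $|p_{r,t}|\leq\bar p$, where
\[
\bar p=(1+T)\big(\|\partial_xh\|_\infty+\|\Phi'\|_\infty\|\partial_yh\|_\infty\big)
\exp\Big(T\|\partial_xb\|_\infty+\frac T2\sum_j\|\partial_x\sigma^j\|^2_\infty\Big).
\]
The Hamiltonian is $H(t,x,z,p,u)=p\cdot b(t,x,u)+h(t,x,z,u)$, and we write
\[
H_{r,t}(u)=H(t,X_t,Z_{r,t},p_{r,t},u),\qquad
\Gap(\mu)=\E\int_0^T\big(H_{t,t}(\mu_t)-\min_UH_{t,t}\big)dt .
\]

\begin{assumption}\label{A2}
\begin{enumerate}[i)]
\item We have $b(t,x,u)=b_0(t,x)+\sigma(t,x)\theta(t,x,u)$ with $b_0,\theta$ bounded and Borel.
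\item The functions $b_0,\theta,h,\partial_xb,\partial_x\sigma,\partial_xh,\partial_zh,\Phi'$ are Lipschitz in $(x,z,u)$, uniformly in time.
\item There are $\kappa>0$ and a $U$-valued function $\psi$ such that, for $t<T$, $|p|\leq\bar p$ and all $x,z,u$,
\begin{equation}\label{growth}
H(t,x,z,p,u)\geq H\big(t,x,z,p,\psi(t,x,z,p)\big)+\kappa|u-\psi(t,x,z,p)|^2 .
\end{equation}
\end{enumerate}
\end{assumption}
\noindent
Condition i) is automatic if $\sigma\sigma^\top$ is uniformly elliptic. Condition iii) holds, for instance, if $U$ is convex, $b$ is affine in $u$ and $h$ is uniformly strongly convex in $u$ for $t<T$. Below, $C^{1,1}_b$ is the space of bounded functions with bounded Lipschitz derivative.

\begin{assumption}\label{A3}
At each fixed time, $\psi$ and the functions listed in Assumption~\ref{A2}-ii) are restrictions of $C^{1,1}_b$ functions, whose norms are bounded uniformly in time.
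\end{assumption}
\noindent
Constants $C$ depend only on the data, including $T$, unless stated otherwise.

\section{Convergence of $n$-person games}
\subsection{Maximum principle and regret}\label{s21}
Part a) of the next proposition is the characterization of \citet{dh} in our setting. Part c) shows that under quadratic growth, the necessary condition of \citet[Theorem~2.1]{np} is also sufficient for large $n$, and makes it quantitative. Under Assumption~\ref{A2} we let
\[
a^\mu_{r,t}=\psi(t,X_t,Z_{r,t},p_{r,t}),
\]
which is the action that the player of date $r$ would like to see taken at time $t$.

\begin{prop}\label{mp}
\begin{enumerate}[a)]
\item A control $\mu$ is an equilibrium if and only if $\Gap(\mu)=0$.
\item We have $\sup_{\mu\in\mathcal R}|\Reg_n(\mu)-\Gap(\mu)|\to0$ as $n\to\infty$.
\item Under Assumption~\ref{A2}, for all large $n$ and all $\mu\in\mathcal R$ we have
\begin{equation}\label{regret}
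\frac\kappa2\,\E\int_0^T|\mu_t-a^\mu_{\fl t,t}|^2dt\leq\Reg_n(\mu),
\end{equation}
and $\mu$ solves \eqref{game} if and only if $\mu_t=a^\mu_{\fl t,t}$ a.e.
\end{enumerate}
\end{prop}
\begin{proof}
Let $\omega$ be a bounded concave modulus of continuity in $(x,z)$ for the data and their derivatives. By \eqref{adj}, $\sup_U|H_{r,t}-H_{t,t}|\leq C\Theta_{r,t}$, where
\begin{align*}
\Theta_{r,t}={}&\omega\big(\sqrt{t-r}+|X_t-X_r|\big)\\
&+\int_{[t,T]}\Big(\omega\big(|(\E_t-\E_r)\Phi(X_s)|\big)+\big|(\E_t-\E_r)\partial_yh(s,X_s,Z_{r,s},\mu_s)\big|\Big)\rho(ds).
\end{align*}

a) For fixed $r$, continuity of Brownian martingales shows that $\Theta_{r,t}\to0$ a.s.\ and boundedly as $t\downarrow r$. Let $D_s=H_{s,s}(\nu_s)-H_{s,s}(\mu_s)$. By Lemma~\ref{exp} below, the quotient in Definition~\ref{def} differs from $\E_t[\varepsilon_i^{-1}\int_t^{t+\varepsilon_i}D_sds]$ by a term tending to $0$ a.s. By Lebesgue differentiation and conditional dominated convergence, it converges a.s.\ to $D_t$ for a.e.\ $t$. This gives sufficiency. Necessity follows by taking for $\nu_t$ a measurable selection of minimizers of $H_{t,t}$.

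b) Lemma~\ref{exp} and measurable selection give
\[
\Reg_n(\mu)=\E\int_0^T\big(H_{\fl t,t}(\mu_t)-\min_UH_{\fl t,t}\big)dt+o(1)
\]
uniformly in $\mu$. It remains to show that $\E\int_0^T\Theta_{\fl t,t}dt\to0$ uniformly. By orthogonality of martingale increments, $\E\int_0^T|(\E_t-\E_{\fl t})\zeta|^2dt\leq\Delta\E|\zeta|^2$ for $\zeta\in L^2$. We apply this to $\Phi(X_s)$ and to $\partial_yh(s,X_s,z,\mu_s)$, with $z$ in a finite $\eta$-net of the ball of radius $1/\eta$. Replacing $Z_{\fl t,s}$ by the nearest point of the net costs at most $C(\omega(\eta)+\eta)$ in expectation, since $\E|Z_{\fl t,s}|\leq C$. We conclude by letting $n\to\infty$ and then $\eta\to0$.

c) Take $n$ so large that $C\Delta\leq\kappa/2$, with $C$ as in Lemma~\ref{exp}. By that lemma and \eqref{growth}, the deviation $\nu_t=a^\mu_{\fl t,t}$ lowers the cost of player $k$ by at least $(\kappa/2)\E_{t_k}\int_{t_k}^{t_{k+1}}|\mu_t-\nu_t|^2dt$. This proves \eqref{regret} and necessity. Conversely, if $\mu_t=a^\mu_{\fl t,t}$, then any deviation $\nu$ raises this cost by at least the same expression.
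\end{proof}

\noindent
The expansion used above is standard, except that we need its remainder to be quadratic in the size of the deviation.

\begin{lemma}\label{exp}
Let $\mu,\nu\in\mathcal R$ coincide outside $[t,t+\varepsilon]$, and let $H_{t,s}$ be associated with $\mu$. Then
\[
J(t,\nu)-J(t,\mu)=\E_t\int_t^{t+\varepsilon}\big(H_{t,s}(\nu_s)-H_{t,s}(\mu_s)\big)ds+R,
\]
where $|R|\leq C\varepsilon\,\omega(C\varepsilon)^{1/2}$. Under Assumption~\ref{A2}, we also have $|R|\leq C\varepsilon\,\E_t\int_t^{t+\varepsilon}|\nu_s-\mu_s|^2ds$.
\end{lemma}
\begin{proof}
For the first bound, let $d_s$ be the indicator function of $[t,t+\varepsilon]$. For the second, let $d_s=|\nu_s-\mu_s|$ and take $\omega(a)\leq Ca$. Put
\[
D=\int_t^Td_sds,\qquad \xi=X^\nu-X^\mu,\qquad \zeta=\sup_s|\xi_s|+\E_t\sup_s|\xi_s|.
\]
Lemma~\ref{lin} gives $\E_t\zeta^2\leq C\E_tD^2$. Let $\bar b_s=b(s,X_s,\nu_s)-b(s,X_s,\mu_s)$, define $\bar h_s$ likewise, and let $\xi'_s=\int_t^s\Gamma_{v,s}\bar b_vdv$. By Taylor's formula, $\xi-\xi'$ solves the linear equation of $\Gamma$ with additional drift and diffusion terms, bounded by $C\zeta(d_s+\omega(\zeta))$ and $C\zeta\omega(\zeta)$ respectively. Lemma~\ref{lin} with $q=1$ yields
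\[
\E_t\sup_s|\xi_s-\xi'_s|\leq C\E_t[\zeta(D+\omega(\zeta))].
\]
Only the block $y$ of $Z_{t,s}$ is affected by the deviation. Expanding $h$ and $\Phi$ to the first order, we get
\[
J(t,\nu)-J(t,\mu)=\E_t\int_t^{t+\varepsilon}\bar h_sds+\E_t\int_{[t,T]}F(s,X_s,Z_{t,s},N_{t,s},\mu_s)\cdot\xi'_s\,\rho(ds)+R,
\]
with $|R|\leq C\E_t[\zeta(D+\omega(\zeta))]$. By Fubini's theorem, the second term equals $\E_t\int_t^{t+\varepsilon}p_{t,v}\cdot\bar b_vdv$. In the first case $D=\varepsilon$, and we conclude by the Cauchy--Schwarz and Jensen inequalities. In the second case $|R|\leq C\E_tD^2\leq C\varepsilon\E_t\int_t^{t+\varepsilon}d_s^2ds$.
\end{proof}

\subsection{Construction, uniqueness and rate of convergence}\label{s22}
We can now state the main result.

\begin{theorem}\label{main}
Under Assumptions~\ref{A1} and \ref{A2}, there are $n_0$ and $C$ such that the following holds.
\begin{enumerate}[a)]
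\item There is exactly one equilibrium $u^*$ in $\mathcal R$. It is strict, and $u^*_t=\alpha^*(t,X^*_t)$, where $X^*=X^{u^*}$ and $\alpha^*$ is Lipschitz in $x$ uniformly in $t$.
\item For $n\geq n_0$, the $n$-person game has exactly one solution $u^n$ in $\mathcal R$. It is strict, and $u^n_t$ is a function of $(t,X^n_{\fl t},X^n_t)$, where $X^n=X^{u^n}$.
\item For every $n\geq1$ and every $\mu\in\mathcal R$,
\[
\E\Big[\int_0^T|\mu_t-u^*_t|^2dt+\sup_{t\leq T}|X^\mu_t-X^*_t|^2\Big]+|J(0,\mu)-J(0,u^*)|^2\leq C\Big(\Reg_n(\mu)+\frac1n\Big).
\]
In particular, the left-hand side is at most $C/n$ for $\mu=u^n$.
\end{enumerate}
\end{theorem}

\noindent
The proof requires some notation. A feedback is a Borel nonanticipative map $\alpha:[0,T)\times C([0,T];\real^d)\to U$ whose Lipschitz constants $L_t(\alpha)=\Lip(\alpha(t,\cdot))$, for the uniform norm, are bounded in $t$. It is Markov if $\alpha(t,\bx)$ depends only on $(t,\bx_t)$. Let $G^0_{t,s}=1$ and $G^1_{t,s}=\Gamma_{t,s}^\top$. For $i=0,1$ and a bounded Lipschitz function $f(x,u)$, set
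\[
V^{i,\alpha}_{t,s}f(\bx)=\E\big[\tilde G^i_{t,s}f(\tilde X_s,\alpha(s,\tilde X))\big].
\]
Here $\tilde X$ equals $\bx$ up to time $t$ and then solves \eqref{sde} with the control $\alpha(\cdot,\tilde X)$, and $\tilde G^i$ is associated with $\tilde X$ and this control. In analogy with \eqref{adj}, define
\begin{equation}\label{chain}
\begin{aligned}
Z^\alpha_{r,s}(\bx)&=\big(r,\bx_r,V^{0,\alpha}_{r,s}\Phi(\bx)\big),\\
N^\alpha_{r,s}(\bx)&=V^{0,\alpha}_{r,s}[\partial_yh(s,\cdot,z,\cdot)](\bx)\big|_{z=Z^\alpha_{r,s}(\bx)},\\
p^\alpha_{r,t}(\bx)&=\int_{[t,T]}V^{1,\alpha}_{t,s}[F(s,\cdot,z,w,\cdot)](\bx)\big|_{z=Z^\alpha_{r,s}(\bx),\,w=N^\alpha_{r,s}(\bx)}\rho(ds),\\
a^\alpha_{r,t}(\bx)&=\psi\big(t,\bx_t,Z^\alpha_{r,t}(\bx),p^\alpha_{r,t}(\bx)\big).
\end{aligned}
\end{equation}
As before, $|N^\alpha_{r,s}|\leq\|\partial_yh\|_\infty$ and $|p^\alpha_{r,t}|\leq\bar p$.

\begin{proof}[Proof of Theorem~\ref{main}]
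We use Lemma~\ref{key} below, and treat the equilibrium as the case $n=\infty$.

\smallskip\noindent
{\em 1) Existence.} Let $\lambda=4C_0$ and assume that $e^{\lambda\Delta}\leq2$, so that
\[
C_0\int_{\fl t}^Te^{\lambda(T-v)}dv\leq\tfrac12e^{\lambda(T-t)}.
\]
Let $\mathcal A_n$ be the set of feedbacks which depend only on $(t,\bx_{\fl t},\bx_t)$ and satisfy $L_t(\alpha)^2\leq2C_0e^{\lambda(T-t)}$. It is complete for the distance $\sup_te^{-\lambda(T-t)/2}\|\alpha(t,\cdot)-\alpha'(t,\cdot)\|_\infty$. Put $\mathcal T_n\alpha(t,\cdot)=a^\alpha_{\fl t,t}$.

If $\alpha\in\mathcal A_n$, the controlled process started at $\fl t$ depends on its past only through $\bx_{\fl t}$, and the one started at $t$ only through $(\bx_{\fl t},\bx_t)$. Together with \eqref{k1}, this shows that $\mathcal T_n$ maps $\mathcal A_n$ into itself. By \eqref{k2} it is a contraction of ratio $2^{-1/2}$. Let $\alpha^n$ be its fixed point, and let $u^n_t=\alpha^n(t,X^n)$ be the control obtained by solving the corresponding Lipschitz equation. By \eqref{k3} we have $u^n_t=a^{u^n}_{\fl t,t}$. Proposition~\ref{mp} shows that $u^n$ solves the game for large $n$, and that $u^*=u^\infty$ is an equilibrium, with Markov feedback $\alpha^*=\alpha^\infty$.

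\smallskip\noindent
{\em 2) Uniqueness.} We need the following form of Gronwall's inequality. If $\phi\geq0$ is bounded, $r=\fl r$ and $e^{4K\Delta}\leq2$, then
\begin{equation}\label{gron}
\phi(t)\leq\gamma(t)+K\int_{\fl t}^T\phi\ \text{ a.e.\ on }[r,T]
\quad\Longrightarrow\quad\int_r^T\phi\leq2e^{4KT}\int_r^T\gamma
\end{equation}
for any $\gamma\geq0$. To see this, multiply by $e^{4Kt}$, integrate, and use $K\int_r^{v+\Delta}e^{4Kt}dt\leq e^{4Kv}/2$.

Let $\mu$ be a solution of the game, or an equilibrium if $n=\infty$. By Proposition~\ref{mp} and \eqref{growth}, $\mu_t=a^\mu_{\fl t,t}$ a.e. By \eqref{k3}, the function $\phi(t)=\E|\mu_t-\alpha^n(t,X^\mu)|^2$ satisfies the hypothesis of \eqref{gron} with $\gamma=0$ and $K=2C_0$. Thus, for large $n$, $X^\mu$ solves the same Lipschitz equation as $X^n$, and $\mu=u^n$.

\smallskip\noindent
{\em 3) Error bound.} The left-hand side in c) is bounded, so we may assume that $n$ is large. Let
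\[
e_t=|\mu_t-\alpha^*(t,X^\mu_t)|,\qquad\delta_t=\sqrt\Delta+|X^\mu_t-X^\mu_{\fl t}|.
\]
We pass from $\mu_t$ to $\alpha^*(t,X^\mu_t)=a^{\alpha^*}_{t,t}(X^\mu)$ through $a^\mu_{\fl t,t}$ and $a^{\alpha^*}_{\fl t,t}(X^\mu)$. By \eqref{k3} and \eqref{k4},
\begin{equation}\label{err}
e_t^2\leq C\Big(|\mu_t-a^\mu_{\fl t,t}|^2+\delta_t^2+\E_{\fl t}\int_{\fl t}^Te_v^2dv+\E_t\int_t^Te_v^2dv\Big).
\end{equation}
Since $\E\delta_t^2\leq C\Delta$, \eqref{gron} and \eqref{regret} give $\E\int_0^Te_t^2dt\leq C(\Reg_n(\mu)+\Delta)$. Moreover $|\mu_t-u^*_t|\leq e_t+C|X^\mu_t-X^*_t|$, so Lemma~\ref{lin} yields the bound on states, and then on controls. The bound on costs follows because $h$ and $\Phi$ are Lipschitz.
\end{proof}

\noindent
The point of the next lemma is that $C_0$ does not depend on the feedbacks.

\begin{lemma}\label{key}
Under Assumptions~\ref{A1} and \ref{A2} there is $C_0>0$ such that, for all $r\leq t<T$, all feedbacks $\alpha,\alpha'$ and all $\mu\in\mathcal R$, with $e_v=|\mu_v-\alpha(v,X^\mu)|$,
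\begin{align}
\Lip(a^\alpha_{r,t})^2&\leq C_0\Big(1+\int_r^TL_v(\alpha)^2dv\Big),\label{k1}\\
\|a^\alpha_{r,t}-a^{\alpha'}_{r,t}\|^2_\infty&\leq C_0\int_r^T\|\alpha(v,\cdot)-\alpha'(v,\cdot)\|^2_\infty dv,\label{k2}\\
|a^\mu_{r,t}-a^\alpha_{r,t}(X^\mu)|^2&\leq C_0\Big(\E_r\int_r^Te_v^2dv+\E_t\int_t^Te_v^2dv\Big).\label{k3}
\end{align}
If $\alpha$ is Markov then, for a constant $C_\alpha$ depending on $\sup_vL_v(\alpha)$,
\begin{equation}\label{k4}
|a^\alpha_{r,t}(\bx)-a^\alpha_{t,t}(\bx)|\leq C_\alpha\big(\sqrt{t-r}+|\bx_t-\bx_r|\big).
\end{equation}
\end{lemma}
\begin{proof}
{\em 1) Reduction to the operators $V$.} Let $\psi,\psi'$ be the minimizers at two values $\zeta,\zeta'$ of $(x,z,p)$. Adding the two inequalities \eqref{growth}, and using that $\partial_\zeta H$ is Lipschitz in $u$, we get $2\kappa|\psi-\psi'|^2\leq C|\zeta-\zeta'||\psi-\psi'|$. Hence $\psi$ is Lipschitz in $(x,z,p)$. In addition, $\partial_yh$ and $F$ are Lipschitz in $(z,w)$, and $|V^{i,\alpha}_{t,s}f|\leq C\|f\|_\infty$.

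Going through the lines of \eqref{chain}, we see that the difference between two values of $a_{r,t}$ is bounded by $C$ times the sum of the following terms:
\begin{itemize}
\item[--] the differences of the states at times $r$ and $t$, and of $V^0_{r,t}\Phi$;
\item[--] the $\rho(ds)$-integrals over $[t,T]$ of the differences of $V^0_{r,s}\Phi$, $V^0_{r,s}\partial_yh$ and $V^1_{t,s}F$, computed with a common value of $(z,w)$.
\end{itemize}
This also applies to $a^\mu_{r,t}$, which is built in the same way from $\E_t[G^i_{t,s}f(X_s,\mu_s)]$ instead of $V^{i,\alpha}_{t,s}f$. Note that $f$ does not depend on $u$ when $f=\Phi$ or $s=T$.

\smallskip\noindent
{\em 2) Change of measure.} Let $Y$ equal $\bx$ up to time $t$ and then solve $dY_v=b_0(v,Y_v)dv+\sigma(v,Y_v)dW_v$. This equation does not involve the feedback. Define $A^0=0$ and $A^j=\theta^j$ if $i=0$, and $A^0=\partial_xb$ and $A^j=\partial_x\sigma^j+\theta^jI$ if $i=1$. With $A^j_v=A^j(v,Y_v,\alpha(v,Y))$, let $M$ solve
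\begin{equation}\label{M}
dM_v=A^0_vM_vdv+\sum_{j\geq1}A^j_vM_vdW^j_v,\qquad M_t=I .
\end{equation}
Let $D$ be the stochastic exponential of $\int_t^\cdot\theta(v,Y_v,\alpha(v,Y))\cdot dW_v$. By Girsanov's theorem and It\^o's formula, $(Y,M^\top/D)$ has the law of $(\tilde X,\tilde G^i)$ under $D_T\cdot\mathbb P$. Therefore
\begin{equation}\label{rep}
V^{i,\alpha}_{t,s}f(\bx)=\E\big[M_s^\top f(Y_s,\alpha(s,Y))\big].
\end{equation}
If $M,M'$ solve \eqref{M} with any bounded coefficients $A,A'$, their moments are bounded. Lemma~\ref{lin} with $q=1$ and the Cauchy--Schwarz inequality give $(\E_t|M_s-M'_s|)^2\leq C\E_t\int_t^s|A_v-A'_v|^2dv$. Hence, for bounded random variables $\zeta,\zeta'$,
\begin{equation}\label{master}
\big|\E_t[M_s^\top\zeta-(M'_s)^\top\zeta']\big|^2\leq C\,\E_t\Big[\int_t^s|A_v-A'_v|^2dv+|\zeta-\zeta'|^2\Big],
\end{equation}
where $C$ depends only on $T$ and on the bounds of $A,A',\zeta,\zeta'$.

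\smallskip\noindent
{\em 3) Proof of \eqref{k1} and \eqref{k2}.} For two initial paths we have $\E\|Y-Y'\|_\infty^2\leq C\|\bx-\bx'\|_\infty^2$, so \eqref{rep} and \eqref{master} yield
\[
\Lip(V^{i,\alpha}_{t,s}f)^2\leq C\Big(1+\int_t^sL_v(\alpha)^2dv+L_s(\alpha)^2\Big).
\]
The last term is absent if $f$ does not depend on $u$. In Step~1 it is therefore integrated only against the Lebesgue measure, and \eqref{k1} follows. The same argument with one initial path and two feedbacks gives \eqref{k2}.

\smallskip\noindent
{\em 4) Proof of \eqref{k3}.} Write $X=X^\mu$ and $\theta_v=\theta(v,X_v,\mu_v)$. Let $\mathbb Q$ be the Girsanov measure under which $B=W+\int_0^\cdot\theta_vdv$ is an $(\mathcal F_v)$-Brownian motion. As $dX=b_0dv+\sigma dB$, the representation \eqref{rep} gives $V^{i,\alpha}_{t,s}f(X)=\E^{\mathbb Q}_t[M_s^\top f(X_s,\alpha(s,X))]$, with $M$ built from $(X,B)$ instead of $(Y,W)$. Let $M'$ be the product of $M$ and of the density process of $\mathbb Q$ normalized at time $t$. By Bayes' formula,
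\[
V^{i,\alpha}_{t,s}f(X)=\E_t\big[(M'_s)^\top f(X_s,\alpha(s,X))\big].
\]
By It\^o's formula, $M'$ solves \eqref{M} with the coefficients $A^0(v,X_v,\alpha(v,X))$ and $A^j(v,X_v,\alpha(v,X))-\theta^j_vI$. Replacing $\alpha(v,X)$ by $\mu_v$ changes these coefficients by at most $Ce_v$, and produces the equation of $(G^i_{t,\cdot})^\top$. By \eqref{master},
\[
\big|\E_t[G^i_{t,s}f(X_s,\mu_s)]-V^{i,\alpha}_{t,s}f(X)\big|^2\leq C\,\E_t\Big[\int_t^se_v^2dv+e_s^2\Big],
\]
without the last term if $f$ does not depend on $u$. The argument allows $f$ to depend on $\mathcal F_t$-measurable parameters, so Step~1 gives \eqref{k3}.

\smallskip\noindent
{\em 5) Proof of \eqref{k4}.} If $\alpha$ is Markov and $\tilde X$ starts from $x$ at time $r$, then
\begin{equation}\label{flow}
V^{i,\alpha}_{r,s}f(x)=\E\big[\tilde G^i_{r,t}V^{i,\alpha}_{t,s}f(\tilde X_t)\big],\qquad r\leq t\leq s .
\end{equation}
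Since $V^{0,\alpha}_{t,s}f$ is Lipschitz, we get $|V^{0,\alpha}_{r,s}f(\bx_r)-V^{0,\alpha}_{t,s}f(\bx_t)|\leq C_\alpha(\sqrt{t-r}+|\bx_t-\bx_r|)$. This bound passes successively to $Z^\alpha$, $N^\alpha$, $p^\alpha$ and $a^\alpha$ in \eqref{chain}.
\end{proof}

\noindent
{\em Remark.} Assumption~\ref{A2}-i) cannot be dropped. Take $\sigma=0$, $b=u$, $U=[-1,1]$, $h=u^2/2$, $g=\cos x$ and $x_0=0$. By Proposition~\ref{mp}, a constant control $u$ is an equilibrium when $u=\sin(Tu)$, and this equation has at least three roots if $T>1$.

\subsection{Expansion of the error}\label{s23}
As $\alpha^*$ is Markov, $a^{\alpha^*}_{r,t}(\bx)$ depends on the path only through $\xi=\bx_r$, which enters in $Z$ and $N$, and through $x=\bx_t$. We denote it by $a_{r,t}(\xi,x)$, and use the same formulas to define $a_{t,t}(\xi,x)$ for $\xi\neq x$. Then $\alpha^*(t,x)=a_{t,t}(x,x)$. The matrix
\[
\Xi(t,x)=\partial_\xi a_{t,t}(\xi,x)\big|_{\xi=x}
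\]
measures how the preferred action depends on the state from which it is judged. Under Assumption~\ref{A3} it exists, and is bounded and Lipschitz in $x$, by Lemma~\ref{reg} below.

\begin{theorem}\label{second}
Under Assumptions~\ref{A1}, \ref{A2} and \ref{A3}, for $n\geq n_0$ we have
\begin{gather}
\Big\|\sup_{t\leq T}|X^n_t-X^*_t|\Big\|_{L^2}+|J(0,u^n)-J(0,u^*)|\leq\frac Cn,\label{s1}\\
\sup_{t<T}\big\|u^n_t-u^*_t+\Xi(t,X^*_{\fl t})(X^*_t-X^*_{\fl t})\big\|_{L^2}\leq\frac Cn.\label{s2}
\end{gather}
Moreover, using the Hilbert--Schmidt norm,
\begin{equation}\label{s4}
\lim_{n\to\infty}n\,\E\int_0^T|u^n_t-u^*_t|^2dt=\frac T2\,\E\int_0^T|\Xi(t,X^*_t)\sigma(t,X^*_t)|^2dt .
\end{equation}
\end{theorem}
\begin{proof}
In the rest of this section we write $X=X^n$, $V^i=V^{i,\alpha^*}$, $\delta_t=\sqrt\Delta+|X_t-X_{\fl t}|$, and
\[
e_t=u^n_t-\alpha^*(t,X_t),\qquad
\epsilon_k=\sup_{t_k\leq t<t_{k+1}}\|\E_{t_k}e_t\|_{L^\infty},\qquad
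\eta_k=\Delta\Big(1+\sum_{j\geq k}\epsilon_j\Big).
\]
We will show that $e_t$ is of order $\sqrt\Delta$, whereas its conditional mean is of order $\Delta$.

\smallskip\noindent
{\em 1)} For $\mu=u^n$ the first term on the right of \eqref{err} vanishes. Applying $\E_{t_k}$ and \eqref{gron}, we get $\E_{t_k}\int_{t_k}^T|e_v|^2dv\leq C\Delta$ for all $k$. Since $e$ is bounded, the same bound holds with $t_k$ replaced by any $t$. Going back to \eqref{err}, we find $|e_t|\leq C\delta_t$.

For $\varphi\in C_b^{1,1}$, let $\bar\varphi_v=\varphi(X_v,u^n_v)-\varphi(X_v,\alpha^*(v,X_v))$. If $\fl v=t_j$, then $\bar\varphi_v$ differs from $\partial_u\varphi(X_{t_j},\alpha^*(v,X_{t_j}))e_v$ by at most $C\delta_v^2$. Hence
\begin{equation}\label{avg}
|\bar\varphi_v|\leq C\delta_v,\qquad|\E_{t_j}\bar\varphi_v|\leq C(\epsilon_j+\Delta),
\end{equation}
with $C$ depending on the norm of $\varphi$.

\smallskip\noindent
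{\em 2)} Let $r=t_k\leq t<t_{k+1}$, and recall that $u^n_t=a^{u^n}_{r,t}$. We apply Lemma~\ref{weak} below at the times $r$ and $t$, and use Step~1 of the proof of Lemma~\ref{key}. This gives $|u^n_t-a_{r,t}(X_r,X_t)|\leq C\eta_k$. By Lemma~\ref{reg} and Taylor's formula,
\begin{equation}\label{lead}
|e_t+\Xi(t,X_r)(X_t-X_r)|\leq C(\eta_k+\delta_t^2).
\end{equation}
As $|\E_r[X_t-X_r]|\leq C\Delta$, it follows that $\epsilon_k\leq C\eta_k$. Since $\epsilon_k$ is bounded, this implies $\epsilon_k\leq C\Delta(1+\sum_{j>k}\epsilon_j)$. The discrete Gronwall inequality gives $\epsilon_k+\eta_k\leq C\Delta$ for all $k$.

\smallskip\noindent
{\em 3)} The bound on costs now follows from Lemma~\ref{weak} with $t=0$, applied to $\Phi$ and then to $h$. For the states, let $I_t=\int_0^t\bar b_vdv$, where $\bar b_v$ corresponds to $\varphi=b(v,\cdot,\cdot)$. By \eqref{avg}, the increment of $I$ over $[t_k,t_{k+1}]$ has conditional mean $O(\Delta^2)$, and the total variation of $I$ on this interval has second moment $O(\Delta^3)$. Doob's inequality for the centered increments gives
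\[
\E\sup_t|I_t|^2\leq C\big(n\Delta^3+(n\Delta^2)^2\big)\leq C\Delta^2 .
\]
The drift and diffusion coefficients of $X-X^*-I$ are bounded by $C|X-X^*|$, so Lemma~\ref{lin} completes the proof of \eqref{s1}. Then \eqref{s2} follows from \eqref{lead} and \eqref{s1}.

\smallskip\noindent
{\em 4)} Let $S_t=\sigma(t,X^*_t)$. By \eqref{s2} and the It\^o isometry,
\[
n\,\E\int_0^T|u^n_t-u^*_t|^2dt=n\int_0^T\int_{\fl t}^t\E|\Xi(t,X^*_{\fl t})S_v|^2dv\,dt+o(1).
\]
By the Lipschitz property of $\Xi$ and the continuity of translations in $L^1$, we may replace $\Xi(t,X^*_{\fl t})S_v$ by $\Xi(t,X^*_t)S_t$. Since $n(t-\fl t)$ converges weakly-$*$ to $T/2$ in $L^\infty(0,T)$, we obtain \eqref{s4}.
\end{proof}

\noindent
It remains to prove the two lemmas. Both are stated under the assumptions of Theorem~\ref{second}, for $f$ in a bounded subset of $C^{1,1}_b$.

\begin{lemma}\label{reg}
The functions $\alpha^*(t,\cdot)$, $V^i_{t,s}f$ and $a_{r,t}$ are bounded in $C^{1,1}_b$ uniformly in $r\leq t\leq s$, and $\|a_{r,t}-a_{t,t}\|_\infty\leq C(t-r)$.
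\end{lemma}
\begin{proof}
Let $\alpha\in\mathcal A_\infty$ be such that $K_v(\alpha)=\Lip(\partial_x\alpha(v,\cdot))$ is bounded in $v$. In \eqref{rep}, start $Y^\pm$ from $x\pm\eta$ and $Y$ from $x$. Write $\square Y=Y^++Y^--2Y$, and similarly for other quantities. By Lemma~\ref{lin}, in every $L^q$ the uniform norms of $Y^\pm-Y$ and $M^\pm-M$ are $O(|\eta|)$, and that of $\square Y$ is $O(|\eta|^2)$. The constants are uniform over $\mathcal A_\infty$. Consequently $\|\square A_v\|_{L^2}\leq C(1+K_v(\alpha))|\eta|^2$. We use the identity
\[
\square(AM)=A\,\square M+(\square A)M+\sum_\pm(A^\pm-A)(M^\pm-M)
\]
in \eqref{M}, and its analogue for the product in \eqref{rep}. Arguing as for \eqref{master}, we obtain
\[
|\square V^{i,\alpha}_{t,s}f|^2\leq C|\eta|^4\Big(1+\int_t^sK_v(\alpha)^2dv+K_s(\alpha)^2\Big),
\]
without the last term if $f$ does not depend on $u$. The same estimate holds jointly in $(x,z,w)$, by viewing $(z,w)$ as constant components of $Y$.

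For a continuous function, a bound $K|\eta|^2$ on second differences gives a derivative with Lipschitz constant at most $CK$. All first derivatives in \eqref{chain} are bounded uniformly over $\mathcal A_\infty$, and second derivatives enter the chain rule linearly. Therefore
\[
K_t(\mathcal T_\infty\alpha)^2\leq C_1\Big(1+\int_t^TK_v(\alpha)^2dv\Big),
\]
with $C_1$ independent of $\alpha$. By induction, the iterates of a constant feedback satisfy $K_t^2\leq C_1e^{C_1(T-t)}$, and so does their uniform limit $\alpha^*$. Taking $\alpha=\alpha^*$ above gives the bounds on $V^i_{t,s}f$ and $a_{r,t}$. Finally, \eqref{flow} and Taylor's formula give $\|V^0_{r,s}f-V^0_{t,s}f\|_\infty\leq C(t-r)$, and the last claim follows from \eqref{chain}.
\end{proof}

\begin{lemma}\label{weak}
Let $t_k\leq t<t_{k+1}$ and $t\leq s\leq T$. Let $\gamma_k$ equal $1$ on $[t_k,t_{k+1})$ and $\epsilon_j$ on $[t_j,t_{j+1})$ for $j>k$, so that $\int_{t_k}^T\gamma_k(s)ds\leq\eta_k$. Then, for $s<T$,
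\[
\big|\E_t[G^i_{t,s}f(X_s,u^n_s)]-V^i_{t,s}f(X_t)\big|\leq C(\eta_k+\gamma_k(s)).
\]
If $f$ does not depend on $u$, this holds for all $s\leq T$ without the term $\gamma_k(s)$.
\end{lemma}
\begin{proof}
We drop the index $i$ and write $w_r=V_{r,s}f$. Cut $[t,s]$ at the grid points into intervals $[r,r']$. On each of them, let $(\tilde X,\tilde G)$ be driven by $\alpha^*$ and $W$ from the state $X_r$. By \eqref{flow} and the identity $G_{t,r'}=G_{t,r}G_{r,r'}$,
\begin{gather*}
\E_t[G_{t,s}w_s(X_s)]-w_t(X_t)=\sum_{[r,r']}\E_t[G_{t,r}Q_r],\\
Q_r=\E_r\big[G_{r,r'}w_{r'}(X_{r'})-\tilde G_{r,r'}w_{r'}(\tilde X_{r'})\big].
\end{gather*}
On the first interval, Lemma~\ref{lin} and the boundedness of $e$ give $|Q_t|\leq C\Delta$.

On any other interval we have $r=t_j$ with $j>k$, and we use $O(\cdot)$ for bounds in all conditional $L^q$ norms given $\mathcal F_r$. Since $e=O(\Delta^{1/2})$ and the control does not enter the diffusion coefficients, Lemma~\ref{lin} shows that $X-\tilde X$ and $G-\tilde G$ are $O(\Delta^{3/2})$. Also $G-I$, $\tilde G-I$ and $X-X_r$ are $O(\Delta^{1/2})$. The drifts of $X-\tilde X$ and $\Gamma-\tilde\Gamma$ are therefore of the form $\bar\varphi_v+O(\Delta)$, with $\varphi=b$ and $\varphi=\partial_xb$ respectively. By \eqref{avg},
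\[
|\E_r[X_{r'}-\tilde X_{r'}]|+|\E_r[G_{r,r'}-\tilde G_{r,r'}]|\leq C\Delta(\epsilon_j+\Delta).
\]
As $w_{r'}\in C^{1,1}_b$, Taylor's formula gives
\[
Q_r=\E_r[G_{r,r'}-\tilde G_{r,r'}]\,w_{r'}(X_r)+\partial_xw_{r'}(X_r)\,\E_r[X_{r'}-\tilde X_{r'}]+O(\Delta^2).
\]
Thus $|Q_r|\leq C\Delta(\epsilon_j+\Delta)$, and the sum above is bounded by $C\eta_k$.

Finally, $f(X_s,u^n_s)-w_s(X_s)=\bar f_s$, which vanishes if $f$ does not depend on $u$. The term $\E_t[G_{t,s}\bar f_s]$ is always bounded. If $\fl s=t_j$ with $j>k$, it is bounded by $C(\epsilon_j+\Delta)$, because of \eqref{avg} and $G_{t,s}=G_{t,t_j}(I+O(\Delta^{1/2}))$.
\end{proof}

\section{Sharpness of the results}\label{s3}
\subsection{Optimality of the rates}
Take $d=d'=2$, $x_0=0$, $\sigma=I$, $g=0$, and
\[
b=(0,cu),\qquad\Phi(x)=\cos x_1,\qquad h=\tfrac12\big(u-\vartheta(y)+\cos x_1\big)^2 .
\]
Here $\vartheta$ is smooth with bounded derivatives, $|\vartheta|\leq2$, and $\vartheta(y)=y$ on $[-1,1]$. The bound $\bar p$ does not depend on $c$, and we choose $c=1/\bar p$. We measure the errors on the control, state and cost by $\|u^n-u^*\|_{L^2(dt\otimes d\mathbb P)}$ and by the two terms on the left of \eqref{s1}.

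\begin{prop}\label{sharp}
\begin{enumerate}[a)]
\item If $U=[-4,4]$, Assumptions~\ref{A1}--\ref{A3} hold, and the errors on the control, state and cost are of exact orders $n^{-1/2}$, $n^{-1}$ and $n^{-1}$.
\item If $U=[0,4]$, Assumptions~\ref{A1} and \ref{A2} hold, and for small $T$ all three errors are of exact order $n^{-1/2}$.
\end{enumerate}
\end{prop}
\begin{proof}
The minimizer $\psi$ is the projection on $U$ of $\vartheta(y)-\cos x_1-cp_2\in[-4,4]$, so the assumptions hold as stated. Only the lower bounds need a proof. Let $B=W^1$. The costs do not involve the controlled coordinate, so every player minimizes $h$ pointwise. Hence $u^*=0$, and $u^n_t$ is the projection on $U$ of
\[
D_t=\E_{\fl t}[\cos B_t]-\cos B_t=\sin(B_{\fl t})(B_t-B_{\fl t})+O_{L^2}(\Delta).
\]
In addition,
\begin{gather*}
X^n_T-X^*_T=\Big(0,c\int_0^Tu^n_tdt\Big),\\
J(0,u^n)-J(0,u^*)=\E\int_0^T\Big(\frac{(u^n_t)^2}2+u^n_t(\cos B_t-\E\cos B_t)\Big)dt .
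\end{gather*}

a) Here $u^n=D$. With $S=\int_0^T\E\sin^2B_t\,dt>0$, we have $\E\int_0^TD_t^2dt\sim S\Delta/2$. The integrals of $D$ over distinct grid intervals are orthogonal, so $\E(\int_0^TD_tdt)^2\sim S\Delta^2/3$. The difference of costs equals $-\frac12\E\int_0^TD_t^2dt$.

b) Here $u^n=D^+$, and $\E_{\fl t}u^n_t=|\sin B_{\fl t}|\sqrt{(t-\fl t)/(2\pi)}+O(\Delta)$. Thus $\E\int_0^Tu^n_tdt$ is of exact order $\sqrt\Delta$, which gives the first two lower bounds. The difference of costs, divided by $\sqrt\Delta$, converges to a positive multiple of $\int_0^T\operatorname{Cov}(|\sin B_t|,\cos B_t)dt$. This covariance is equivalent to $-t^{3/2}/\sqrt{2\pi}$ as $t\to0$, so the limit is nonzero for small $T$.
\end{proof}

\subsection{Games without solution}
We next show that quadratic growth is the weakest power growth condition under which Theorem~\ref{main}-b) holds.

\begin{theorem}\label{counter}
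For every $q>2$ there is a problem with $d=d'=1$, $\sigma=1$ and $U=[-1,1]$, whose costs depend on $z$ only through $y$, with the following properties.
\begin{enumerate}[a)]
\item It satisfies Assumption~1 of \citet{np}, as well as Assumptions~\ref{A1} and \ref{A2} above with the exponent $2$ in \eqref{growth} replaced by $q$.
\item For every $n\geq2$, the game \eqref{game} has no solution in $\mathcal R$.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $T=4$, $x_0=0$, $g=0$, $\Phi=\sin$, $\epsilon=1/100$ and $\phi(y)=y^3-\epsilon y$. Choose smooth functions $\beta,\chi_0,\chi:[0,4]\to[0,1]$ such that
\begin{itemize}
\item[--] $\beta>0$ on $[0,1)$, $\beta=0$ on $[1,4]$, and $\int_0^1\beta\leq1/20$;
\item[--] $\chi_0=0$ on $[0,2]$ and $\chi_0=1$ on $[3,4]$;
\item[--] $\chi=0$ on $[0,3]$ and $\chi\not\equiv0$.
\end{itemize}
Set $b=\beta(s)u$ and, for $|y|\leq1$,
\[
h=(1-\chi_0(s))|u|^q+\chi_0(s)\frac{u^2}2-\chi(s)\big(u\phi(y)+y^2\big).
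\]
The functions $\phi(y)$ and $y^2$ are cut off smoothly outside $[-1,1]$, a region which is never visited. Both $|u|^q$ and $u^2/2$ are uniformly convex of order $q$ on $[-1,1]$, and the other terms of $H$ are affine in $u$. This gives the growth condition, and the remaining conditions in a) are immediate.

Suppose that $\mu$ solves the game for some $n\geq2$, and write $X=X^\mu$. Let $k$ be such that $t_k<1\leq t_{k+1}$, so that player $k$ is the last one who can move the state. We will see that this player wants to push the state away from $0$, and that the later players penalize whichever direction is chosen. Note that $t_{k+1}\leq2$, and that $\fl s\geq2$ for $s\geq3$. We set
\begin{gather*}
x=X_{t_k},\qquad v_s=\E_{t_k}\int_U|u|\mu_s(du),\qquad A=|x|+\int_{t_k}^1\beta(s)v_sds,\\
m(\nu)=\E_{t_k}\big[\sin X_1^{\nu\otimes_{t_k,\Delta}\mu}\big],\qquad m=m(\mu),\qquad m_3=\E_{t_k}[\sin(3X_1)].
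\end{gather*}
By the symmetry of $W_1-W_{t_k}$ we have $|m|\leq A$ and $|m_3|\leq3A$. We work on the event $\{|x|\leq\iota\}$, where $0<\iota\leq1/20$ will be chosen later. This event has positive probability, by Girsanov's theorem if $k\geq1$. On it, $A\leq1/10$ and $|m(\nu)|\leq1/10$ for all $\nu$.

\smallskip\noindent
{\em 1) The later players.} Let $s\in[3,4)$, $r=\fl s$, $\lambda=e^{-(s-r)/2}\in[e^{-1},1]$ and $\ell_s=e^{-(s-1)/2}$. The player of date $r$ has no influence on the state, and therefore minimizes $h$ pointwise. Thus $\mu_s=\chi(s)\phi(\lambda\sin X_r)$ a.e. From $4\sin^3a=3\sin a-\sin3a$ we get
\begin{equation}\label{ubar}
\bar u_s:=\E_{t_k}\int_Uu\,\mu_s(du)=\chi(s)\ell_s\Big(\frac{\lambda^2}4\big(3m-e^{-4(r-1)}m_3\big)-\epsilon m\Big).
\end{equation}
In particular, $|\bar u_s|\leq\ell_sA$. Up to a term which does not depend on $\nu$, the cost $J(t_k,\nu\otimes_{t_k,\Delta}\mu)$ equals $c(\nu)+\mathcal K(m(\nu))$, where
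\[
c(\nu)=\E_{t_k}\int_{t_k}^{t_{k+1}}\!\!\int_U|u|^q\nu_s(du)ds,\qquad
\mathcal K(y)=-a_0y^2+y\int_3^4\chi(s)\bar u_s\ell_s(\epsilon-\ell_s^2y^2)ds,
\]
and $a_0=\int_3^4\chi(s)\ell_s^2ds>0$. For $|y|\leq1/10$ we have $\epsilon/2\leq\epsilon-\ell_s^2y^2\leq\epsilon$, hence
\begin{equation}\label{K}
|\mathcal K(y)+a_0y^2|\leq a_0\epsilon A|y| .
\end{equation}

\smallskip\noindent
{\em 2) A lower bound on $A$.} We use the convention $\sgn(0)=1$ and the inequality $e^{-1/2}\sin a\geq0.6a$ for $0\leq a\leq1/10$. Let $B=\int_{t_k}^1\beta>0$. The constant deviation $\nu=v_0\sgn(x)$, with $0<v_0\leq1$, satisfies
\[
|m(\nu)|=e^{-(1-t_k)/2}\sin(|x|+v_0B)\geq0.6v_0B .
\]
By \eqref{K}, its cost is at most $\Delta v_0^q-a_0m(\nu)^2/2+a_0A^2$, while the cost of $\mu$ is at least $-2a_0A^2$. Optimality gives $3a_0A^2\geq0.18a_0B^2v_0^2-\Delta v_0^q$. As $q>2$, a small value of $v_0$ yields $A\geq\gamma$, for a deterministic $\gamma>0$ which does not depend on $\iota$.

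\smallskip\noindent
{\em 3) The later players penalize the sign of $m$.} The deviation $\nu_s=v_s\sgn(x)$ is $\mathcal F_{t_k}$-measurable. It satisfies $c(\nu)\leq c(\mu)$ by Jensen's inequality, and $0.6A\leq|m(\nu)|\leq A$. Thus $\mathcal K(m)\leq\mathcal K(m(\nu))$, and \eqref{K} gives $m^2\geq(0.36-2\epsilon)A^2\geq A^2/4$. Hence $|m|\geq\gamma/2$ and $|m_3|\leq6|m|$. By \eqref{ubar},
\[
\frac{\bar u_s}m\geq\chi(s)\ell_s\Big(\frac{e^{-2}}4(3-6e^{-4})-\epsilon\Big)\geq\frac{\chi(s)\ell_s}{20}.
\]
Consequently,
\[
\mathcal K(m)-\mathcal K(-m)\geq\frac{\epsilon\gamma^2}{80}\int_3^4\chi(s)^2\ell_s^2ds=:\gamma'>0 .
\]

\smallskip\noindent
{\em 4) A profitable deviation.} View $\mu$ as a progressive functional of $W$, and let $\check W$ be obtained from $W$ by changing the sign of its increments after $t_k$. Let $\nu_s$ be the image of $\mu_s(\check W)$ under $u\mapsto-u$. Since $W$ and $\check W$ have the same conditional law given $\mathcal F_{t_k}$, we have $c(\nu)=c(\mu)$ and $m(\nu)=\E_{t_k}[\sin(2x-X_1)]$. In particular $|m(\nu)+m|\leq2\iota$. The function $\mathcal K$ is Lipschitz on $[-1,1]$ with a deterministic constant, so $\mathcal K(m(\nu))-\mathcal K(m)\leq C\iota-\gamma'$. This is negative for small $\iota$, which contradicts \eqref{game}.
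\end{proof}

\noindent
{\em Remark.} The existence proof in \citet[Theorem~2.4]{np} is a backward induction in which the controls of later players are recomputed from the state reached after a deviation. In \eqref{game}, and in their maximum principle, these controls are held fixed. The induction therefore concerns a different game, of the closed-loop type studied by \citet{yong}.

\subsection{Approximate solutions without growth condition}
Although exact solutions may not exist, the construction of equilibria from games can be carried out with approximate ones. We call $\mu\in\mathcal R$ a Markov control if $\mu_t=\alpha(t,X^\mu_t)$ for a Borel map $\alpha:[0,T]\times\real^d\to\mathcal P(U)$, which need not be Lipschitz. The hypotheses of the next theorem are implied by those of \citet{np}.

\begin{theorem}\label{general}
Let Assumption~\ref{A1} hold with $d'=d$. Assume that $\sigma$ is uniformly continuous and that $\sigma\sigma^\top\geq\sigma_0I$ for some $\sigma_0>0$.
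\begin{enumerate}[a)]
\item There are strict Markov controls $\mu^n$ such that $\Reg_n(\mu^n)\to0$.
\item Any sequence of Markov controls with $\Reg_n(\mu^n)\to0$ has a subsequence along which $\mu^n_t(du)dt$ converges weakly, in probability. Every such limit is a Markov control in $\mathcal R$ and an equilibrium.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $\mathcal Y$ be the set of Borel maps $\alpha$ as above, identified Lebesgue-a.e. We write $\alpha_n\to\alpha$ when $\varphi(t,x,\alpha_n(t,x))\to\varphi(t,x,\alpha(t,x))$ weakly-$*$ in $L^\infty$, for every bounded Borel function $\varphi$ which is continuous in $u$. This makes $\mathcal Y$ compact and metrizable, see \citet{borkar}.

By \citet{ver}, an equation with diffusion coefficient $\sigma$ and a bounded Borel drift has a pathwise unique strong solution. Each $\alpha\in\mathcal Y$ thus defines a controlled process from any initial point $(t,x)$. Let $P^\alpha(t,x)$ be the value of $p_{t,t}$ for this process. It depends only on the restriction of $\alpha$ to times in $[t,T]$, and the Markov property gives $p_{t,t}=P^\alpha(t,X_t)$ for the process started at $(0,x_0)$. By Lemma~\ref{stab}, $P$ is jointly continuous in $(\alpha,t,x)$.

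a) For $k=n-1,\dots,0$, define $\alpha_n$ on $[t_k,t_{k+1})\times\real^d$ as a Borel selection of minimizers of
\[
u\longmapsto H\big(t,x,(t,x,\Phi(x)),P^{\alpha_n}(t_{k+1},x),u\big).
\]
This uses only the part of $\alpha_n$ which has already been constructed. The resulting control satisfies
\[
\Gap(\mu^n)\leq C\,\E\int_0^T\big|P^{\alpha_n}(t,X^{\mu^n}_t)-P^{\alpha_n}(\fl t+\Delta,X^{\mu^n}_t)\big|dt .
\]
The right-hand side tends to $0$, because the states are tight and $P$ is bounded and uniformly continuous on $\mathcal Y\times[0,T]\times K$ for every compact set $K$. We conclude by Proposition~\ref{mp}-b).

b) From any subsequence we can extract one along which the maps $\alpha_n$ converge to some $\alpha\in\mathcal Y$. Let $\mu$ be the control defined by $\alpha$. By Lemma~\ref{stab}, after a further extraction we have almost surely $X^{\mu^n}\to X^\mu$ uniformly, $\mu^n_t(du)dt\to\mu_t(du)dt$ weakly, and $P^{\alpha_n}(t,X^{\mu^n}_t)\to P^\alpha(t,X^\mu_t)$ for all $t$. Weak convergence of relaxed controls extends to bounded test functions which are measurable in $t$ and continuous in $u$, see \citet[Lemma~A.2]{np}. Hence $\Gap(\mu)=\lim\Gap(\mu^n)$. By Proposition~\ref{mp}, this limit is $0$ and $\mu$ is an equilibrium.
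\end{proof}

\appendix
\section{Appendix}
The first lemma is a standard moment estimate, which we need down to the exponent $1$.

\begin{lemma}\label{lin}
Let $d\xi_v=\beta_vdv+\gamma_vdW_v$ on $[t,s]$, with $|\beta_v|\leq K|\xi_v|+\phi_v$ and $|\gamma_v|\leq K|\xi_v|+\phi'_v$ for nonnegative processes $\phi,\phi'$. For every $q\geq1$ there is $C=C(K,T,q)$ such that
\[
\E_t\sup_{t\leq v\leq s}|\xi_v|^q\leq C\,\E_t\Big[|\xi_t|^q+\Big(\int_t^s\phi_vdv\Big)^q+\Big(\int_t^s(\phi'_v)^2dv\Big)^{q/2}\Big].
\]
\end{lemma}
\begin{proof}
After localization, the Burkholder--Davis--Gundy inequality gives the estimate on an interval of length $l$, with the additional term $C_qK^q(l^q+l^{q/2})\E_t\sup|\xi_v|^q$ on the right. For small $l$ this term is absorbed by the left-hand side. We then iterate over consecutive intervals.
\end{proof}

\noindent
The second lemma was used in the proof of Theorem~\ref{general}, whose notation and assumptions we keep. Processes are extended as constants before their starting time, and controls by the zero measure.

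\begin{lemma}\label{stab}
Let $(\alpha_n,\tau_n,x_n)\to(\alpha,\tau,x)$ in $\mathcal Y\times[0,T]\times\real^d$, and let $(X^n,\mu^n)$ and $(X,\mu)$ be the associated states and controls. Then $X^n\to X$ uniformly and $\mu^n_t(du)dt\to\mu_t(du)dt$ weakly, both in probability, and $P^{\alpha_n}(\tau_n,x_n)\to P^\alpha(\tau,x)$.
\end{lemma}
\begin{proof}
Let $\varphi$ be bounded, Borel and continuous in $u$, and let $\phi_n=\varphi(\cdot,\alpha_n(\cdot))-\varphi(\cdot,\alpha(\cdot))$. We first show that
\begin{equation}\label{averaging}
\sup_{s\geq\tau_n}\Big|\int_{\tau_n}^s\phi_n(v,X^n_v)dv\Big|\longrightarrow0\quad\text{in probability.}
\end{equation}
By tightness we may assume that $\varphi$ has compact support in $x$, so that $\phi_n\to0$ weakly in $L^q$ for a fixed $q>d+2$. The equation
\[
\partial_tw_n+\tfrac12\operatorname{tr}(\sigma\sigma^\top\partial_x^2w_n)=\phi_n,\qquad w_n(T,\cdot)=0,
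\]
has a unique solution in $W^{1,2}_q$, which depends linearly and continuously on $\phi_n\in L^q$, see \citet[Chapter~5]{k08}. By the parabolic Sobolev embedding, $w_n$ and $\partial_xw_n$ are uniformly bounded and tend to $0$ locally uniformly. The It\^o--Krylov formula \citep[Chapter~2]{k80} expresses the integral in \eqref{averaging} as $w_n(s,X^n_s)-w_n(\tau_n,x_n)-\int_{\tau_n}^s\partial_xw_n\cdot dX^n$, which proves the claim.

Taking $\varphi=b$, we see that $X^n$ solves the equation of $X$ up to an error tending to $0$. Krylov's estimate
\[
\E\int_{\tau_n}^T|\phi(v,X^n_v)|dv\leq C\|\phi\|_{L^{d+1}},
\]
from the same chapter, holds uniformly in $n$ and for limit points. It allows us to approximate Borel integrands by continuous ones. Hence any limit in law of the tight sequence $(X^n,X,W)$ consists of two solutions of the equation of $X$ driven by one Brownian motion. They coincide by pathwise uniqueness, so $X^n\to X$ in probability. This is the argument of \citet{gk}. Krylov's estimate and \eqref{averaging}, applied to continuous functions $\varphi(t,u)$, then give the convergence of the controls.

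For the last claim we may assume that both convergences are almost sure. Using test functions measurable in time, as in the proof of Theorem~\ref{general}, we find that
\[
I^n_s=\int_0^s\big(\partial_xb(v,X^n_v,\mu^n_v)-\partial_xb(v,X_v,\mu_v)\big)\Gamma_{\tau,v}dv
\]
tends to $0$ uniformly in $s$, a.s.\ and in $L^2$. Lemma~\ref{lin}, applied to $\Gamma^n_{\tau_n,\cdot}-\Gamma_{\tau,\cdot}-I^n$, shows that $\Gamma^n\to\Gamma$ in $L^2$. Finally,
\[
P^\alpha(\tau,x)=\E\int_{[\tau,T]}\Big(\Gamma_{\tau,s}^\top\partial_xh+\E[\Phi'(X_s)\Gamma_{\tau,s}]^\top\partial_yh\Big)(s,X_s,Z_{\tau,s},\mu_s)\,\rho(ds).
\]
In the corresponding formula for $P^{\alpha_n}(\tau_n,x_n)$, the integrand is linear in $\mu^n_s$ and all its other arguments converge strongly. We can therefore pass to the limit.
\end{proof}

\end{document}
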